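# A Speed Limit for the Dual Stagewise Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual stagewise algorithm of Tibshirani (2015) approximates a generalized lasso path by repeating a cheap sign update with step size $\epsilon$. We determine how many updates it needs for trend filtering with $r$th differences, on $n$ evenly spaced points with standard Gaussian noise. With a fixed $\epsilon\le1$, the mean squared error at a polynomial signal of degree less than $r$ never falls below order $\epsilon^{2/(2r+1)}$, however the iterates are stopped or averaged. At every signal in the usual total variation class, the best such step size needs order $n^{4r^2/(2r+1)}$ steps to reach the minimax rate, and this many suffice. For the fused lasso ($r=1$), halving the step size at data-dependent times does not improve the count $n^{4/3}$. There is nevertheless a signal on which a positive step size beats every exact fused lasso solution by a polynomial factor. We also give lower bounds for general graphs and for images, under worst-case correlated Gaussian noise. The main mechanism is that the remainders of the data modulo $\epsilon$ are conserved, and act as friction on the dual variable.

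## 1 Introduction

Suppose we observe $y=\theta+z\in\mathbb R^n$, where $\theta$ is a signal and $z$ is noise. Let $D$ be an $m\times n$ integer matrix with no zero rows, and write $J(\beta)=\|D\beta\|_1$. The generalized lasso estimate is
$$\hat\beta(\lambda)=\operatorname*{argmin}_\beta\ \tfrac12\|y-\beta\|_2^2+\lambda J(\beta). \tag{1}$$
The incidence matrix of a graph gives the fused lasso. The matrix of $r$th differences,
$$(D\beta)_e=\sum_{l=0}^r(-1)^{r-l}\binom rl\beta_{e+l},\qquad e=1,\dots,n-r, \tag{2}$$
gives trend filtering of degree $r-1$. By duality, $\hat\beta(\lambda)$ is the shortest vector $y-D^Tu$ with $\|u\|_\infty\le\lambda$. Tibshirani (2015, Section 3.5) applied his general stagewise procedure to this dual problem and obtained the following method.

**Algorithm 1 (Dual stagewise).** *Given $\epsilon>0$, set $\beta^{(0)}=y$, and for $k=0,1,2,\dots$ set*
$$s^{(k)}=\operatorname{sign}(D\beta^{(k)}),\qquad \beta^{(k+1)}=\beta^{(k)}-\epsilon D^Ts^{(k)}.$$

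Thus $\beta^{(k)}=y-D^Tu^{(k)}$ with $u^{(k)}=\epsilon\sum_{j<k}s^{(j)}$. A step costs two sparse multiplications, so the speed of the method depends on how large $\epsilon$ can be. Tibshirani (2015, Section 4.4) observed that stagewise algorithms with large steps stall and alternate. He suggested halving $\epsilon$ when this happens, and left the statistically best choice of $\epsilon$ open. We settle this question, up to constants, for Algorithm 1 with the matrix (2).

We write $\operatorname{MSE}(\beta)=\|\beta-\theta\|_2^2/n$, and $\mathcal H_k$ for the convex hull of $\beta^{(0)},\dots,\beta^{(k)}$. A lower bound on $\mathcal H_k$ covers every rule for stopping or averaging, even one that knows $\theta$. The algorithm commutes with joint scaling of $y$ and $\epsilon$, so we set the noise level to 1.

### 1.1 Summary of contributions

1. *Sharp step counts.* For (2) with white Gaussian noise, every signal with $J(\theta)\le n^{1-r}$, and every $k\le n^{4r^2/(2r+1)}$, the best error available from $k$ steps of a fixed size $\epsilon\le1$ has order $k^{-1/(2r)}$ (Theorem 1 and Corollary 1). Reaching the minimax rate takes order $n^{4/3}$ steps for piecewise constant fits, $n^{16/5}$ for linear fits, and $n^{64/9}$ for cubic fits.

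2. *The scope of the obstruction.* For $r=1$, the count $n^{4/3}$ persists under adaptive halving of the step size (Theorem 2). On the other hand, for the ramp $\theta_i=i/n$, the step size $1/n$ eventually gives error $O(n^{-1}\log n)$, while the entire exact path has error at least of order $n^{-2/3}$ (Theorem 3).

3. *Graphs and images.* In the worst case over Gaussian noise with covariance at most $I$, the error after $k$ fixed steps is bounded below by an eigenvalue count for $D^TD$ (Theorem 4). For square images it is at least of order $\max\{1/k,\epsilon\}$ when $\epsilon\le 1$ (Theorems 4 and 5).

Section 2 presents two deterministic lemmas and reviews earlier work. Sections 3 and 4 state the theorems, whose proofs are in the appendix.

## 2 Properties of the dual stagewise algorithm

### 2.1 Motivation: the step size as friction

Each update changes $D\beta^{(k)}$ by an element of $\epsilon\mathbb Z^m$. Hence for all $k$,
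$$|(D\beta^{(k)})_e|\ge\delta_e,\qquad\text{where }\delta_e=\operatorname{dist}\big((Dy)_e,\epsilon\mathbb Z\big).$$
For noisy data, most $\delta_e$ are comparable to $\epsilon$. The next lemma says that each unit of net movement in $u_e$ uses up squared error in proportion to $\delta_e$. Let
$$L=\max_{\|s\|_\infty\le1}\|D^Ts\|_2^2 .$$
This is the Lipschitz constant in Theorem 1 of Tibshirani (2015), specialized to the dual problem. Averaging over random signs shows that $L\ge m$.

**Lemma 1.** *For all $y,\theta\in\mathbb R^n$ and $0\le j\le k$,*
$$4\sum_e\delta_e|u_e^{(k)}-u_e^{(j)}|+\|\beta^{(k)}-\theta\|_2^2\le3\|\beta^{(j)}-\theta\|_2^2+4(k-j)\epsilon J(\theta)+4L\epsilon^2 .$$
*If every $\delta_e$ is positive, then $s^{(k+1)}=-s^{(k)}$ for all large $k$.*

*Proof.* Put $b^{(i)}=\beta^{(i)}-\theta$ and $P_i=\langle b^{(i)},b^{(i+1)}\rangle$. Then
$$P_{i-1}-P_i=\epsilon\langle D\beta^{(i)}-D\theta,\ s^{(i-1)}+s^{(i)}\rangle\ge\epsilon\sum_e\delta_e|s_e^{(i-1)}+s_e^{(i)}|-2\epsilon J(\theta), \tag{3}$$
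because $s_e^{(i-1)}+s_e^{(i)}$ and $(D\beta^{(i)})_e$ never have opposite signs. Also
$$\epsilon\sum_{i=j+1}^k(s^{(i-1)}+s^{(i)})=2(u^{(k)}-u^{(j)})+\epsilon(s^{(k)}-s^{(j)}).$$
Summing (3), and using $2\epsilon\sum_e\delta_e\le m\epsilon^2\le L\epsilon^2$, gives
$$2\sum_e\delta_e|u_e^{(k)}-u_e^{(j)}|\le P_j-P_k+2(k-j)\epsilon J(\theta)+L\epsilon^2 .$$
The first claim now follows from $\big|P_i-\|b^{(i)}\|_2^2\big|\le\frac12\|b^{(i)}\|_2^2+\frac12L\epsilon^2$. For the second, take $\theta=0$. Since $P_i$ is bounded below, (3) allows only finitely many $i$ with $s^{(i-1)}+s^{(i)}\ne0$. ∎

Here is a heuristic for what follows. To average white noise over windows of length $h$, the dual variable for (2) must reach size $h^{r-1/2}$. The error is then about $1/h$. Doubling $h$ costs about $\epsilon h^{r-1/2}$ per coordinate, which must be paid out of that error. Progress should therefore end when $1/h\approx\epsilon^{2/(2r+1)}$.

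### 2.2 A maximum principle on the chain

For $r=1$ there is also a pointwise obstruction. Write $F_j(x)=\sum_{i\le j}x_i$ for $j=0,\dots,n$. Then $F_j(\beta^{(k)})=F_j(y)+u_j^{(k)}$, with the convention $u_0=u_n=0$.

**Lemma 2.** *Let $r=1$ and let every $\delta_e$ be positive. Suppose that every entry of $\gamma-y$ is an odd multiple of $\epsilon$, and every entry of $D\gamma$ is less than $2\epsilon$. Then for all $k$,*
$$\max_jF_j(\beta^{(k)}-\gamma)\le\epsilon+\max_jF_j(y-\gamma).$$

*Proof.* Call the right side $\bar H$; it lies in $\epsilon\mathbb Z$. Put $H_j=F_j(\beta^{(k)}-\gamma)$. The end values $H_0,H_n$ never change, and are at most $\bar H-\epsilon$. Every other $H_j$ changes by $\pm\epsilon$ at each step, so $H_j/\epsilon$ is an integer with the parity of $j+k$.

Suppose inductively that $H\le\bar H$, and that $H_j=\bar H$ for some $j$. Both neighbors are then at most $\bar H-\epsilon$. Hence
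$$(D\beta^{(k)})_j=H_{j+1}-2H_j+H_{j-1}+(D\gamma)_j<0,$$
and $H_j$ decreases at the next step. ∎

Let $\omega_e\in(0,2\epsilon)$ be the remainder of $(Dy)_e$ modulo $2\epsilon$. We will use vectors $\gamma$ as in Lemma 2 with $D\gamma=\omega$, and call them *barriers*. They exist, and are unique up to adding a constant in $2\epsilon\mathbb Z$.

### 2.3 Related work

On the class $J(\theta)\le n^{1-r}$, the estimate (1) attains the minimax rate $n^{-2r/(2r+1)}$ (Mammen and van de Geer, 1997; Tibshirani, 2014). Hütter and Rigollet (2016) give near-optimal rates for images. For $r=1$, the path $\hat\beta(\lambda)$ coincides with the gradient flow of $J$ (Steidl et al., 2004), though this fails on general graphs (Kirisits et al., 2019). Algorithm 1 is the explicit Euler scheme for that flow.

The analyses of stagewise methods by Tibshirani (2015) and Freund et al. (2017) give upper bounds on optimization error. The latter authors treat forward stagewise as subgradient descent, a view we also use. Chen and Chen (2025) develop a dual stagewise method for general losses, and examine the effect of its step size on prediction by simulation. For sign descent, Karimireddy et al. (2019) construct examples of nonconvergence, and Kunstner and Bach (2025) derive scaling laws on a separable quadratic problem. We know of no earlier statistical lower bound for Algorithm 1. The elementary fact that $k$ steps use only data within distance $rk$ points to a count of $n^{2r/(2r+1)}$. The true count is the $2r$th power of this.

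On a graph, Algorithm 1 is the *diffusion game* of Duffy et al. (2016), played with real-valued piles. Long and Narayanan (2017) proved that this game eventually has period at most two; compare Goles and Olivos (1980) for threshold networks. The potential $P_i$ with $\theta=0$, its monotonicity, and the periodicity in Lemma 1 are due to Long and Narayanan. What we add is the bound on total dual movement in terms of the remainders, which shows how far from the signal the cycle must lie. Lemma 2 was suggested by the period-two phase of parallel chip-firing (Bitar and Goles, 1992; Dall'Asta, 2006).

## 3 Error bounds for trend filtering

In this section $D$ is given by (2), $n>r$, $z\sim N(0,I)$, and $v=J(\theta)/n$. Fix $\alpha\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $r$ and $\alpha$, and may change between occurrences.

### 3.1 Fixed step sizes

Define
$$\psi(t)=(1+t)^{-2/(2r-1)}+\frac1n,\qquad T_\epsilon=\epsilon^{-(2r-1)/(2r+1)} .$$

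**Theorem 1.** *Fix any $\theta\in\mathbb R^n$. With probability at least $1-\alpha$, simultaneously for all $\epsilon\in(0,1]$ and $k\ge0$,*
$$\min_{\beta\in\mathcal H_k}\operatorname{MSE}(\beta)\ge c\,\psi\big(\min\{k\epsilon,\ T_\epsilon+kv\}\big), \tag{4}$$
$$\operatorname{MSE}(\beta^{(k)})\le C\,\psi\big(\min\{k\epsilon,\ T_\epsilon\}\big)+Ck\epsilon v. \tag{5}$$

When $D\theta=0$, the bounds match for every pair $(\epsilon,k)$. The error has order $\psi(k\epsilon)$ until $k\epsilon=T_\epsilon$, and then stays at order $\epsilon^{2/(2r+1)}+1/n$ forever.

**Corollary 1.** *Fix $\theta$ with $J(\theta)\le n^{1-r}$, and let $k_n=n^{4r^2/(2r+1)}$. With probability at least $1-\alpha$, for all $1\le k\le k_n$,*
$$c\,k^{-1/(2r)}\le\inf_{0<\epsilon\le1}\ \min_{\beta\in\mathcal H_k}\operatorname{MSE}(\beta)\le C\,k^{-1/(2r)} .$$
*The upper bound is attained by $\beta^{(k)}$ with step size $\epsilon_*=k^{-(2r+1)/(4r)}$. Thus order $k_n$ steps are necessary and sufficient for error $O(n^{-2r/(2r+1)})$.*

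*Proof.* We have $k\epsilon_*=T_{\epsilon_*}$, and $v\le n^{-r}\le\epsilon_*$. Since $T_\epsilon$ decreases in $\epsilon$, the argument of $\psi$ in (4) is at most $2k\epsilon_*$ for every $\epsilon$. Both $\psi(k\epsilon_*)$ and $k\epsilon_*^2$ have order $k^{-1/(2r)}$. ∎

*Remark 1.* The bounds are uniform in $\epsilon$, so they cover step sizes chosen from the data. Steps larger than 1 are of no use for the iterates themselves. Indeed $\beta^{(k)}\in y+\epsilon\mathbb Z^n$, so
$$\operatorname{MSE}(\beta^{(k)})\ge\frac1n\sum_i\operatorname{dist}(z_i,\epsilon\mathbb Z)^2, \tag{6}$$
and for $\epsilon\ge1$ the $i$th term equals $z_i^2$ whenever $|z_i|\le1/2$.

*Remark 2.* Each step takes order $n$ operations. For $r=1$ the total is therefore of order $n^{7/3}$, whereas an exact solution at one value of $\lambda$ takes $O(n)$ operations (Johnson, 2013).

*Remark 3.* Theorem 1 of Tibshirani (2015) bounds the gap in the dual criterion $\frac12\|y-D^Tu\|_2^2$ at $t=k\epsilon$ by $Lt^2+Lt\epsilon$. Take $r=1$ and $\theta=0$, where the limiting path is exact. Let $t$ be a large constant multiple of $T_\epsilon$, and let $n\epsilon^{2/3}$ be large. By (4) and Lemma 3 in the appendix, the gap is at least $cLt\epsilon$. So the discretization term is attained on ordinary Gaussian data.

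### 3.2 Halving the step size

Fix a deterministic $\epsilon_0\in(0,1]$. A *halving schedule* is any nonincreasing sequence of step sizes in $\{2^{-l}\epsilon_0:l=0,1,\dots\}$. It may depend on $y$ and $\theta$ in any way.

**Theorem 2.** *Let $r=1$. Fix $\theta$ and a threshold $\bar\epsilon>0$ with $\bar\epsilon\ge Cv$. With probability at least $1-\alpha$, for every halving schedule and every $k$,*
$$\min_{\beta\in\mathcal H_k}\operatorname{MSE}(\beta)\ge c\,\big(\bar\epsilon^{\,-1/3}+\log^2n+t_k\big)^{-2},$$
*where $t_k$ is the sum of those among the first $k$ step sizes that are smaller than $\bar\epsilon$.*

*Remark 4.* If $J(\theta)\le1$ and $1\le k\le n^{4/3}$, the choice $\bar\epsilon=Ck^{-3/4}$ gives error at least $c/(\sqrt k+\log^4n)$. Hence no halving rule reaches the rate $n^{-2/3}$ in $o(n^{4/3})$ steps.

### 3.3 A step size that beats the exact path

For a constant step size $\epsilon\le1$, Theorem 2 gives a permanent error floor of order $\min\{\epsilon^{2/3},\log^{-4}n\}$ at every signal with $v\le\epsilon/C$. The next example shows that this condition cannot be relaxed to $v\le\epsilon$.

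**Theorem 3.** *Let $r=1$, $\theta_i=i/n$ and $\epsilon=1/n$. Then*
$$\mathbb E\,\limsup_{k\to\infty}\operatorname{MSE}(\beta^{(k)})\le C\,\frac{\log n}{n},$$
*while $\inf_{\lambda\ge0}\operatorname{MSE}(\hat\beta(\lambda))\ge cn^{-2/3}$ with probability at least $1-\alpha$.*

*Remark 5.* At $\theta=0$ the comparison is reversed: the same step size never does better than order $n^{-2/3}$, while the exact path reaches order $1/n$. The gain in Theorem 3 arises because $\epsilon$ equals the slope of the signal, so it is an example and not a tuning rule.

## 4 Error bounds for graphs and images

We now allow $z\sim N(0,\Sigma)$ with $\Sigma\preceq I$. Step sizes in this section are fixed and deterministic, and constants are absolute.

**Theorem 4.** *Let $D$ be any integer matrix with no zero rows, and let $D\theta=0$ and $k\ge1$. Put $\Lambda=1+L/n$, and let $N$ count the eigenvalues of $D^TD$ that are at most $1/(64\Lambda k)$. There is a $\Sigma\preceq I$, depending only on $D$ and $k$, such that for every $\epsilon>0$,*
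$$\mathbb E\,\min_{j\le k}\operatorname{MSE}(\beta^{(j)})\ge\frac{N}{48n}.$$

**Theorem 5.** *Let $D$ be the incidence matrix of the $\sqrt n\times\sqrt n$ grid, and let $\theta$ be constant. For every $\epsilon\in(0,1]$ there is a $\Sigma\preceq I$ such that*
$$\mathbb E\,\inf_{k\ge0}\operatorname{MSE}(\beta^{(k)})\ge c\epsilon .$$

*Remark 6.* On the grid $L\le16n$, and the Laplacian eigenvalue with frequencies $(i,j)$ is at most $\pi^2(i^2+j^2)/n$. Theorem 4 then gives the lower bound $c/k$. For comparison, the exact solution has error $O(n^{-1/2}\log n)$ when $J(\theta)\le\sqrt n$ (Hütter and Rigollet, 2016). That bound uses only Gaussian tails of linear functions of $z$, so it holds for every $\Sigma\preceq I$. To achieve this rate in expectation over the same noise class, Algorithm 1 needs $\epsilon\le Cn^{-1/2}\log n$ and $k\ge c\sqrt n/\log n$.

## 5 Discussion

A fixed step size does more than add small oscillations around the limiting stagewise path. For trend filtering at a polynomial signal, it ends statistical progress at $k\epsilon\approx T_\epsilon$, and averaging cannot remove the remaining error. Balancing this effect against the distance covered in $k$ steps gives the sharp count in Corollary 1.

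Several cases remain open. We have not proved the bounds of Section 4 for white noise, and we do not claim that they are sharp. Our arguments need the iterates to stay on a translate of a lattice. They therefore do not cover unevenly spaced higher-order differences or arbitrary step size sequences. Halving is covered only for $r=1$.

## A Appendix

Whenever a bounded number of events is intersected, $\alpha$ is divided among them. We use freely that $\psi$ is decreasing and that $\psi(Ct)\ge c\psi(t)$.

A unimodal density $f$ satisfies $\sum_{j\in\mathbb Z}f(t+j\epsilon)\le1/\epsilon+\max f$. Hence a Gaussian variable $X$ with any mean and standard deviation $\sigma$ satisfies
$$\mathbb P\big(\operatorname{dist}(X,\epsilon\mathbb Z)<x\big)\le\frac{4x}{\min\{\epsilon,2\sigma\}}. \tag{7}$$

Define $\rho(\lambda)=\min_{\|w\|_\infty\le\lambda}\|z-D^Tw\|_2$. For every vector $b$,
$$\langle z,b\rangle\le\rho(\lambda)\|b\|_2+\lambda J(b). \tag{8}$$

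### A.1 Proof of Theorem 1

The proof uses Lemmas 3–5, which follow it, and we work on the intersection of their events. Put $a=2/(2r-1)$ and $T=T_\epsilon$. Note that $T\ge1$, $T\epsilon=T^{-a}\le4\psi(T)$, and $L\le4^rn$.

*Pure noise.* Let $\zeta^{(k)}$ be the iterates started from $z$. Put $E_k=\|\zeta^{(k)}\|_2^2$ and $B_k=An\psi(k\epsilon)$, so that $\rho(k\epsilon)^2\le B_k$ by Lemma 3. We claim that
$$E_k\le12B_k+2kL\epsilon^2. \tag{9}$$

For $r\ge2$ we argue in the manner of DeVore and Temlyakov (1996). The dual variable is bounded by $k\epsilon$, so (8) gives
$$E_k\le\rho(k\epsilon)\sqrt{E_k}+2k\epsilon J(\zeta^{(k)})\le B_k+\tfrac14E_k+2k\epsilon J(\zeta^{(k)}).$$
Since $E_{k+1}\le E_k-2\epsilon J(\zeta^{(k)})+L\epsilon^2$, we get, for $k\ge1$,
$$E_{k+1}\le\Big(1-\frac3{4k}\Big)E_k+\frac{B_k}k+L\epsilon^2 .$$
As $a\le2/3$, we have $B_{k+1}\ge(1-\frac2{3k})B_k$. Now (9) follows by induction, starting from $E_1\le B_0+L\epsilon^2\le2B_1+L\epsilon^2$.

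For $r=1$, let $x_k$ solve (1) with data $z$ and $\lambda=k\epsilon$, so that $\|x_k\|_2=\rho(k\epsilon)$. The solution maps of (1) form a semigroup, because they equal the gradient flow of $J$ (Steidl et al., 2004). Thus $x_k-x_{k+1}=\epsilon p$ with $p\in\partial J(x_{k+1})$. Also $\zeta^{(k)}-\zeta^{(k+1)}=\epsilon p'$ with $p'\in\partial J(\zeta^{(k)})$. Monotonicity of $\partial J$ gives $\langle\zeta^{(k)}-x_k+\epsilon p,\ p'-p\rangle\ge0$, and therefore
$$\|\zeta^{(k+1)}-x_{k+1}\|_2^2\le\|\zeta^{(k)}-x_k\|_2^2+\epsilon^2(\|p'\|_2^2-\|p\|_2^2).$$
So $\|\zeta^{(k)}-x_k\|_2^2\le kL\epsilon^2$, which implies (9).

*Adding the signal.* Let $d_k=\beta^{(k)}-\theta-\zeta^{(k)}$. Since the sign function is monotone,
$$\langle Dd_k,\ s^{(k)}-\operatorname{sign}(D\zeta^{(k)})\rangle\ge-2J(\theta).$$
Hence $\|d_{k+1}\|_2^2\le\|d_k\|_2^2+4\epsilon J(\theta)+4L\epsilon^2$. Together with $d_0=0$ and (9), this gives
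$$\operatorname{MSE}(\beta^{(k)})\le C\big[\psi(k\epsilon)+k\epsilon(\epsilon+v)\big]. \tag{10}$$

*The upper bound.* Let $j=\lceil T/\epsilon\rceil$, so that $T\le j\epsilon\le2T$. For $k\le j$, (10) implies (5). For $k\ge j$, Lemma 1 and (10) at step $j$ give
$$\frac4n\sum_e\delta_e|u_e^{(k)}-u_e^{(j)}|+\operatorname{MSE}(\beta^{(k)})\le C\Big(T\epsilon+\frac1n+k\epsilon v\Big), \tag{11}$$
which again implies (5).

*The lower bound.* Let $\tau=\min\{k\epsilon,T+kv\}$. Every $\beta\in\mathcal H_k$ satisfies $\beta-\theta=z-D^Tu$ for a convex combination $u$ of $u^{(0)},\dots,u^{(k)}$. Since $\|u\|_\infty\le k\epsilon$, Lemma 4 gives $\operatorname{MSE}(\beta)\ge c\psi(k\epsilon)\ge c/n$. This proves (4) if $k\epsilon\le2(T+kv)$. It also proves (4) if $T\epsilon<1/n$ and $\tau\ge T$, or if $n$ is below the constant $n_0$ of Lemma 5, because then $\psi(\tau)\le C/n$.

In the remaining case $k\ge j$, $v\le1$, $\tau=T+kv$ and $T\epsilon\ge1/n$. In particular $\epsilon\ge n^{-r-1}$. By Lemma 5, the set $G=\{e:\delta_e\ge q\epsilon\}$ omits at most $n/(8r+8)$ rows. For every $i\le k$, using (11) when $i\ge j$,
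$$\sum_{e\in G}|u_e^{(i)}|\le2Tn+\frac{Cn(T\epsilon+k\epsilon v)}{q\epsilon}\le Cn\tau .$$
This bound passes to convex combinations, and Lemma 4 gives (4). ∎

**Lemma 3.** *For all $\lambda\ge0$, $\mathbb E\rho(\lambda)^2\le Cn\psi(\lambda)$. For some $A=A(r,\alpha)$, with probability at least $1-\alpha$, we have $\rho(\lambda)^2\le An\psi(\lambda)$ for all $\lambda\ge0$.*

*Proof.* We use a piecewise polynomial decomposition, as in Alpert (1993). Bisect $\{1,\dots,n\}$ repeatedly. Level $l$ consists of $2^l$ possibly empty intervals, each of length at most $\lceil n2^{-l}\rceil$, for $l\le l_*=\lceil\log_2n\rceil$. Let $\Pi_l$ project onto the vectors that are polynomials of degree less than $r$ on each interval of level $l$. Then $\Pi_{l_*}=I$. Moreover $\Pi_{l+1}-\Pi_l$ is a sum of orthogonal projections $Q_B$, one for each interval $B$ of level $l$, each of rank at most $2r$.

A vector $x$ in the range of $Q_B$ is supported in $B$ and is orthogonal to polynomials of degree less than $r$. It therefore equals $D^Tw$, where $w$ is its $r$-fold cumulative sum up to sign. This $w$ is supported in $B$, and $\|w\|_\infty\le|B|^{r-1}\|x\|_1\le|B|^{r-1/2}\|x\|_2$.

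Fix $l_0\le l_*$. For $B$ of level $l\in[l_0,l_*)$, let $x_B$ be the projection of $Q_Bz$ onto the Euclidean ball of radius $\kappa_l=2^{(l-l_0)/4}$. Then $\sum_Bx_B=D^Tw$, with
$$\|w\|_\infty\le\sum_{l\ge l_0}\kappa_l(2n2^{-l})^{r-1/2}\le C_0(n2^{-l_0})^{r-1/2}.$$
By orthogonality and the inequality $(t-\kappa)_+^2\le t^{10}/\kappa^8$,
$$\mathbb E\|z-D^Tw\|_2^2\le r2^{l_0}+C\sum_{l\ge l_0}2^l\kappa_l^{-8}\le C2^{l_0}.$$
If $\lambda\ge C_0$, take the least $l_0\ge0$ with $C_0(n2^{-l_0})^{r-1/2}\le\lambda$. Then $2^{l_0}\le Cn\psi(\lambda)$. If $\lambda<C_0$, use $\rho(\lambda)\le\|z\|_2$. This proves the first claim.

Each $\rho(\lambda)$ is a 1-Lipschitz function of $z$, so its variance is at most 1 by the Gaussian Poincaré inequality. Let $\lambda_l=2^l-1$, for $l$ from 0 to the first index with $2^{la}\ge n$. Then $\sum_l1/(n\psi(\lambda_l))\le C$. Chebyshev's inequality and a union bound give the second claim at these points. Monotonicity of $\rho$ extends it to all $\lambda$, at the cost of a factor 4. ∎

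**Lemma 4.** *With probability at least $1-\alpha$, the following holds for all $\tau\ge0$ and $u\in\mathbb R^{n-r}$. If $\sum_{e\in G}|u_e|\le n\tau$ for some set $G$ that omits at most $n/(8r+8)$ rows, then $\|z-D^Tu\|_2^2\ge cn\psi(\tau)$.*

*Proof.* Let $K=400r/\alpha$, and let $h\le n/K$ be a power of two. For $1\le i\le n-r-rh$, let $\phi_i\in\mathbb R^n$ list the coefficients of $\xi,\dots,\xi^n$ in
$$\xi^{i+r}(1+\xi+\dots+\xi^{h-1})^r .$$
It is supported on at most $rh$ consecutive points and has $\|\phi_i\|_1=h^r$. So $\|\phi_i\|_2\ge h^{r-1/2}/\sqrt r$. The vector $D\phi_i$ lists the coefficients of $\xi^i(1-\xi^h)^r$, and so involves only the rows $i,i+h,\dots,i+rh$.

Count the indices $i$ with $|\langle\phi_i,z\rangle|\ge\|\phi_i\|_2/4$. There are at least $n/2$ indices, and each qualifies with probability at least $0.8$. Indices at distance at least $rh$ are independent, so the count has variance at most $2rhn$. It is therefore below $n/4$ with probability at most $90rh/n$. Summing over $h$, all the counts are at least $n/4$ except with probability $\alpha/2$. Except with a further probability $\alpha/2$, we have $\langle\mathbf 1,z\rangle^2\ge cn$.

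Let $b=z-D^Tu$. Since $D\mathbf 1=0$, we have $\|b\|_2^2\ge c$. Each omitted row is involved in at most $r+1$ of the vectors $D\phi_i$. So at least $n/8$ qualifying indices involve only rows of $G$. Summing $|\langle\phi_i,b\rangle|\ge|\langle\phi_i,z\rangle|-|\langle D\phi_i,u\rangle|$ over them gives
$$h^r\|b\|_1\ge\frac{nh^{r-1/2}}{32\sqrt r}-2^rn\tau .$$
Take the least power of two with $h^{r-1/2}\ge64\sqrt r\,2^r(1+\tau)$. If $h\le n/K$, then $\|b\|_2^2\ge\|b\|_1^2/n\ge cn/h\ge cn(1+\tau)^{-a}$. Otherwise $n\psi(\tau)\le C$. In both cases, combining with $\|b\|_2^2\ge c$ gives the claim. ∎

**Lemma 5.** *Let $q=1/(80r+80)$, $v\le1$ and $n\ge n_0(r,\alpha)$. With probability at least $1-\alpha$, for all $\epsilon\in[n^{-r-1},1]$, at most $n/(8r+8)$ rows have $\delta_e<q\epsilon$.*

*Proof.* With probability tending to one, $\|Dy\|_\infty\le2n$. Cover $[1,n^{r+1}]$ by a grid of spacing $q/(2n)$. If $\delta_e<q\epsilon$ and $t$ is the grid point nearest to $1/\epsilon$, then $\operatorname{dist}(t(Dy)_e,\mathbb Z)<2q$. For fixed $t$, this event has probability at most $8q$, by (7). Rows in the same residue class modulo $r+1$ are independent. By Hoeffding's inequality, the event occurs for more than $10qn$ rows with probability at most $(r+1)e^{-cn}$. The grid has polynomial size, so a union bound applies. ∎

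### A.2 Proof of Theorem 2

If $\bar\epsilon>1$ or $\bar\epsilon<n^{-3/2}$, the claim follows directly from Lemma 4. Otherwise, call a step size *large* if it is at least $\bar\epsilon$. There are $O(\log n)$ possible large values, and almost surely all $\delta_e$ are positive for each of them.

*The barriers are steep.* Fix a large $\epsilon$. Since $(Dy)_e$ has variance 2, the density of $\omega_e$ is at most $1/(2\epsilon)+1/\sqrt{4\pi}\le0.8/\epsilon$. Hence $\mathbb E\omega_e\ge0.6\epsilon$. Apply Hoeffding's inequality separately to the even and the odd edges of an interval $I$. It shows that
$$\sum_{e\in I}\omega_e\ge\epsilon(|I|/2-K) \tag{12}$$
fails with probability at most $2e^{-K/10}$. With $K=C\log n$, we may assume (12) for all intervals and all large $\epsilon$.

*Large steps cannot move far past a parabola.* Put $\kappa=\bar\epsilon/4$, and let $Q_j$ be a quadratic in $j$ with second difference $\kappa$. Consider a maximal run of steps of one large size $\epsilon$, starting from $y'$ with $F(y')\le Q$. All earlier steps are multiples of $2\epsilon$. So $y'\in y+2\epsilon\mathbb Z^n$, and $y'$ has the same barriers as $y$.

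Fix $i\in\{1,\dots,n-1\}$ and put $q_j=Q_j-Q_{j-1}$. Choose a barrier with $|\gamma_i-q_i|\le\epsilon$. By (12) and $\kappa\le\epsilon/4$,
$$\gamma_j-q_j\ge\epsilon\Big(\frac{j-i}4-K-1\Big)\quad(j\ge i),\qquad q_j-\gamma_j\ge\epsilon\Big(\frac{i-j}4-K-1\Big)\quad(j\le i).$$
Summing gives $Q_j-F_j(\gamma)\le Q_i-F_i(\gamma)+C\epsilon K^2$ for all $j$. Lemma 2 now shows that $F_i(\beta)\le Q_i+C\epsilon K^2$ throughout the run. This holds for every $i$, and the end values do not move. We can therefore repeat the argument on the next run, with $Q$ raised by $C\epsilon K^2$. The distinct step sizes sum to at most 2. Hence, as long as the steps are large,
$$F(y)\le Q\quad\Longrightarrow\quad F(\beta^{(k)})\le Q+CK^2. \tag{13}$$

*Choosing the parabolas.* Let $G$ be the set of $i$ such that $\sum_{|e-i|<\ell}|(D\theta)_e|\le\kappa\ell/4$ for all integers $\ell\ge1$. By the Hardy–Littlewood maximal inequality, $G$ omits at most an absolute constant times $nv/\kappa$ rows. This is at most $n/16$, by the assumption on $\bar\epsilon$. For $i\in G$ and all $j$,
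$$|F_j(\theta)-F_i(\theta)-\theta_i(j-i)|\le\kappa(j-i)^2/4 .$$
Define $W_i=\max_j\{|F_j(z)-F_i(z)|-\kappa(j-i)^2/4\}$. Then (13) applies with
$$Q_j=F_i(y)+W_i+\theta_i(j-i)+\kappa(j-i)^2/2,$$
and gives $u_i\le W_i+CK^2$ while the steps are large. Apply the same argument to $-y$, and then add the small steps. We obtain
$$|u_i^{(j)}|\le W_i+CK^2+t_k\qquad(i\in G,\ j\le k). \tag{14}$$

It remains to bound $W_i$. Let $h=\lceil\kappa^{-2/3}\rceil$ and $M_p=\max_{|j-i|\le2^ph}|F_j(z)-F_i(z)|$. Doob's inequality gives $\mathbb EM_p^2\le8\cdot2^ph$. Since $(M-t)_+\le M^2/(4t)$,
$$\mathbb EW_i\le\mathbb EM_0+\sum_{p\ge1}\frac{\mathbb EM_p^2}{\kappa4^{p-1}h^2}\le C\kappa^{-1/3}.$$
By Markov's inequality we may assume $\sum_iW_i\le Cn\bar\epsilon^{\,-1/3}$. Now (14) and Lemma 4 prove the theorem. ∎

### A.3 Proof of Theorem 3

*The stagewise estimate.* Choose a barrier with $|\gamma_1-\theta_1|\le\epsilon$. Since $(Dy)_e\sim N(\epsilon,2)$, symmetry gives $\mathbb E\omega_e=\epsilon$. The variables $\omega_e-\epsilon$ are bounded by $\epsilon$ and are 1-dependent. Hence $\mathbb E\|\gamma-\theta\|_2^2\le8n^2\epsilon^2=8$.

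By Lemma 1, $\beta^{(k)}-\gamma$ eventually alternates between two vectors $x,x'$. Let $\bar x$ be their average. At any edge $e$, one of the two iterates has $s_e=-1$; say it is the one giving $x$. Then $(Dx)_e<0$ and $(D\bar x)_e\le(Dx)_e+2\epsilon$. For $2\le e\le n-2$, parity gives $(Dx)_e\in2\epsilon\mathbb Z$, and so $(D\bar x)_e\le0$. Raise the first entry of $\bar x$ by $2\epsilon$, and lower the last by $2\epsilon$. The result $\tilde x$ is nonincreasing, and is within $3\epsilon$ of both $x$ and $x'$ in every coordinate. The argument below applies to either vector.

Let $\Pi$ be the projection onto the cone of nonincreasing vectors, and put $w=\Pi(y-\gamma)$. Then $F(w)$ is the least concave majorant of $F(y-\gamma)$. For $t\in2\epsilon\mathbb Z$, Lemma 2 with the barrier $\gamma+t\mathbf 1$ gives
$$\max_j\sum_{i\le j}(x_i-t)\le\epsilon+\sum_i(w_i-t)_+ . \tag{15}$$
The left side is at least $\sum_i(\tilde x_i-t-3\epsilon)_+$. That sum exceeds $\sum_i(\tilde x_i-t-4\epsilon)_+$ by at least $\epsilon$, unless the latter is zero. Rounding an arbitrary real $t$ up to $2\epsilon\mathbb Z$, we conclude that
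$$\sum_i(\tilde x_i-t-6\epsilon)_+\le\sum_i(w_i-t)_+\qquad(t\in\mathbb R).$$
Integration over $t\ge0$ gives $\|(\tilde x-6\epsilon)_+\|_2\le\|w_+\|_2$.

Since $\sum_ix_i=\sum_iw_i$, (15) is equivalent to $\max_j\sum_{i>j}(t-x_i)\le\epsilon+\sum_i(t-w_i)_+$. The same argument then gives $\|(-\tilde x-6\epsilon)_+\|_2\le\|(-w)_+\|_2$. Therefore
$$\|x\|_2\le\|w\|_2+9\epsilon\sqrt n\le\|\Pi z\|_2+\|\theta-\gamma\|_2+9 .$$
Finally, $\mathbb E\|\Pi z\|_2^2=\sum_{i\le n}1/i$ (see Amelunxen et al., 2014). As the estimation error is $x+\gamma-\theta$, the first claim follows.

*The exact path.* Let $\lambda_1=n^{1/3}$. Lemma 4 proves the claim for $\lambda\le\lambda_1$, and for all $\lambda$ when $n$ is bounded. For the remaining range, let $S(\lambda)$ be the number of constant pieces of $\hat\beta(\lambda)$. It is nonincreasing in $\lambda$ (Friedman et al., 2007). With $\hat\beta=\hat\beta(\lambda_1)$ and $b=\hat\beta-\theta$, the degrees of freedom formula of Tibshirani and Taylor (2011) states that $\mathbb ES(\lambda_1)=\mathbb E\langle z,b\rangle$.

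The optimality condition for (1), and (8), give respectively
$$\|b\|_2^2+\lambda_1J(\hat\beta)\le\langle z,b\rangle+\lambda_1J(\theta),$$
$$2\langle z,b\rangle\le\rho(\lambda_1/2)^2+\|b\|_2^2+\lambda_1J(\hat\beta)+\lambda_1J(\theta).$$
So $\langle z,b\rangle\le\rho(\lambda_1/2)^2+2\lambda_1J(\theta)$, and Lemma 3 gives $\mathbb ES(\lambda_1)\le Cn^{1/3}$. A vector with $S$ constant pieces, of lengths $\ell_p$, has error at least
$$\sum_p\frac{\ell_p^3-\ell_p}{12n^3}\ge\frac{S^{-2}-n^{-2}}{12}.$$
Markov's inequality for $S(\lambda_1)$ finishes the proof. ∎

### A.4 Proof of Theorem 4

Assume $N\ge1$. Let $P$ project onto the $N$ eigenvectors in question, and put $\eta=\sqrt{N/n}$. For independent $g,g'\sim N(0,I)$, set
$$\phi=Pg,\qquad z=(\phi+\eta g')/\sqrt2 .$$
Then $\Sigma\preceq I$, $\mathbb E\|z\|_2^2=N$, and $\mathbb E\|D\phi\|_2^2\le N/(64\Lambda k)$.

If $\epsilon\ge\eta$, then (6) and (7) give the lower bound
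$$\int_0^{\eta/4}2x(1-4x/\eta)\,dx=\frac{\eta^2}{48}. \tag{16}$$

If $\epsilon<\eta$, let $u$ be the dual variable at the best step $j\le k$. For any $\mu>0$,
$$\langle D\phi,u\rangle\le k\epsilon\sum_e\big(|(D\phi)_e|-\mu\delta_e\big)_++\mu\sum_e\delta_e|u_e| .$$
Conditionally on $g$, (7) gives $\mathbb P(\delta_e<x)\le4x/\epsilon$. So the $e$th positive part has conditional mean at most $2(D\phi)_e^2/(\mu\epsilon)$. Lemma 1, started at step 0, gives $\mathbb E\sum_e\delta_e|u_e|\le N+L\eta^2=\Lambda N$. With $\mu=1/(\sqrt{32}\Lambda)$,
$$\mathbb E\langle D\phi,u\rangle\le\frac N{32\Lambda\mu}+\mu\Lambda N=\frac N{2\sqrt2}.$$
Since $\mathbb E\langle\phi,z\rangle=N/\sqrt2$, we have $\mathbb E\langle\phi,z-D^Tu\rangle\ge N/(2\sqrt2)$. The Cauchy–Schwarz inequality gives $\mathbb E\|z-D^Tu\|_2^2\ge N/8$. ∎

### A.5 Proof of Theorem 5

Let $A\ge4$ be a constant, chosen below. If $\epsilon\ge1/A$, take $\Sigma=I$; the calculation (16) gives error at least $\epsilon^2/48$. If $\epsilon\le4A/n$, again take $\Sigma=I$; the algorithm preserves the sample mean, so the expected error is at least $1/n$.

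Otherwise let $h=\lceil\sqrt{A/\epsilon}\,\rceil$, so that $4\le h\le\sqrt n$. Place at least $n/(4h^2)$ disjoint $h\times h$ blocks $B$ in the grid. With independent $g_B\sim N(0,1)$ and $g'\sim N(0,I)$, set
$$z=\frac1{\sqrt2}\Big(\sum_B\frac{g_B}h\mathbf 1_B+\epsilon g'\Big).$$
Then $\Sigma\preceq I$ and $\mathbb E\|z\|_2^2\le2n\epsilon/A$.

Let $q=2^{-10}$. Give an edge inside a block length 1 if $\delta_e\ge q\epsilon$, and length 0 otherwise. These lengths depend only on $g'$. For $i\in B$, let $\phi_B(i)$ be the length of a shortest path within $B$ from $i$ to the outermost ring of $B$. Put $\phi_B=0$ outside $B$. Then $0\le\phi_B\le h$ and $\|D\phi_B\|_\infty\le1$, and $D\phi_B$ is supported on edges of length 1 inside $B$.

Suppose $i$ is at grid distance $d\ge1$ from the ring. Reveal $g'$ vertex by vertex along a self-avoiding path from $i$. By (7), each edge has length 0 with conditional probability at most $4q$. A union bound over the first $d$ edges of the path, and over subsets of them, gives
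$$\mathbb P\big(\phi_B(i)\le d/2\big)\le4^d2^d(4q)^{d/2}\le\tfrac12 .$$
So $\mathbb E\|\phi_B\|_1\ge ch^3$. Given $g'$, the variable $\langle\phi_B,z\rangle$ is Gaussian with standard deviation $\|\phi_B\|_1/(\sqrt2h)$. Hence $\mathbb E\sum_B|\langle\phi_B,z\rangle|\ge c_1n$, where $c_1$ does not depend on $A$.

On the other hand, Lemma 1 and $L\le16n$ give
$$\mathbb E\sup_k\sum_B|\langle D\phi_B,u^{(k)}\rangle|\le\frac{\mathbb E\|z\|_2^2+L\epsilon^2}{q\epsilon}\le\frac{18n}{qA}.$$
Choose $A$ so that this is at most $c_1n/2$. Then $h\,\mathbb E\inf_k\|\beta^{(k)}-\theta\|_1\ge c_1n/2$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\inf_k\operatorname{MSE}(\beta^{(k)})\ge c_1^2/(4h^2)\ge c\epsilon$. ∎

## References

Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.

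Bitar, J. and Goles, E. (1992). Parallel chip firing games on graphs. *Theoret. Comput. Sci.* 92.

Chen, J. and Chen, K. (2025). Majorization-minimization dual stagewise algorithm for generalized lasso. arXiv:2501.02197.

Dall'Asta, L. (2006). Exact solution of the one-dimensional deterministic fixed-energy sandpile. *Phys. Rev. Lett.* 96.

DeVore, R. and Temlyakov, V. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* 5.

Duffy, C., Lidbetter, T., Messinger, M. and Nowakowski, R. (2016). A variation on chip-firing: the diffusion game. arXiv:1609.05792.

Freund, R., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* 45.

Friedman, J., Hastie, T., Höfling, H. and Tibshirani, R. (2007). Pathwise coordinate optimization. *Ann. Appl. Stat.* 1.

Goles, E. and Olivos, J. (1980). Periodic behaviour of generalized threshold functions. *Discrete Math.* 30.

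Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. arXiv:1603.09388.

Johnson, N. (2013). A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *J. Comput. Graph. Statist.* 22.

Karimireddy, S. P., Rebjock, Q., Stich, S. and Jaggi, M. (2019). Error feedback fixes SignSGD and other gradient compression schemes. arXiv:1901.09847.

Kirisits, C., Scherzer, O. and Setterqvist, E. (2019). Invariant $\varphi$-minimal sets and total variation denoising on graphs. arXiv:1807.10514.

Kunstner, F. and Bach, F. (2025). Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227.

Long, J. and Narayanan, B. (2017). Diffusion on graphs is eventually periodic. arXiv:1704.04295.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.

Steidl, G., Weickert, J., Brox, T., Mrázek, P. and Welk, M. (2004). On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs. *SIAM J. Numer. Anal.* 42.

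Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* 42.

Tibshirani, R. J. (2015). A general framework for fast stagewise algorithms. *J. Mach. Learn. Res.* 16. arXiv:1408.5801.

Tibshirani, R. J. and Taylor, J. (2011). The solution path of the generalized lasso. *Ann. Statist.* 39.
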